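# A Short Proof of the Galli–Letchford Reformulation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli and Letchford showed that a 0-1 quadratic program with linear constraints and quadratic equations has a convex reformulation whose continuous relaxation attains the semidefinite bound, provided that the semidefinite relaxation satisfies the Slater condition. We prove this by a cycle of three inequalities, each of which takes a few lines. No Lagrangian relaxation is formed and no duality theorem is quoted: the cycle rests on linear algebra and one separating hyperplane. The Slater condition serves only to ensure that optimal multipliers exist. Under the same condition, the argument also covers the two reformulations that Galli and Letchford gave for 0-1 problems with quadratic inequalities.

**Keywords:** quadratic convex reformulation, semidefinite programming, quadratically constrained quadratic programming

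## 1 Introduction

Semidefinite programming (SDP) gives good bounds for quadratic problems in binary variables, but solving an SDP at every node of a search tree is expensive. The *Quadratic Convex Reformulation* (QCR) method of Billionnet *et al.* [5] solves just one. Its dual solution is used to rewrite the problem so that the ordinary continuous relaxation is convex and yields the SDP bound.

Galli and Letchford [9] carried this over to *zero-one quadratically constrained quadratic programming* (0-1 QCQP). Their main result, Theorem 1 of [9], concerns instances whose quadratic constraints are equations and whose SDP relaxation satisfies the Slater condition. The objective is perturbed using optimal multipliers, and each equation is split into two inequalities, which are then convexified. The theorem says that the resulting instance is convex and that its continuous bound equals the SDP bound.

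The aim of this note is to prove that theorem with less machinery. Write $p$ and $d$ for the primal and dual SDP values, and $\rho$ for the continuous bound of the reformulation. Whenever the dual optimum is attained, we show that

$$d \;\le\; \rho \;\le\; p \;\le\; d.$$

The proof is short because the objective perturbation, the convexified constraints and the bounds $0\le x_i\le 1$ can all be expressed by members of one linear space of quadratic functions. A single inequality then deals with all of them. Each of the three steps has precedents, which are credited below. Our contribution is the observation that these steps make up a complete proof.

Section 2 describes the earlier arguments. Section 3 proves the theorem, and Section 4 extends the proof to quadratic inequalities. Section 5 concludes.

## 2 Literature Review

Subsection 2.1 concerns relaxations, and Subsection 2.2 the existing proofs for reformulations.

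### 2.1 Relaxations of non-convex QCQP

The SDP relaxation used here goes back to Shor [16]. Under a constraint qualification, its value is that of the Lagrangian dual [8, 13, 14]. To show this, one identifies the Lagrangian dual with the dual SDP and then applies the conic duality theorem. That theorem is in turn proved by separation (see, e.g., [2]). Our Step 3 is the textbook separation argument, specialised to binary variables.

Fujie & Kojima [8] related the SDP relaxation to the convex inequalities obtainable by aggregating the constraints; see also Wang & Kılınç-Karzan [17]. Inequality (8) in our Step 2 is the easy direction of their result. Related comparisons between SDP relaxations and convex quadratic ones are made by Anstreicher [1] and, in the QCR setting, by Elloumi & Lambert [6].

### 2.2 Proofs for the QCR method

Hammer & Rubin [11] convexified a quadratic function with matrix $Q$ by adding $-\lambda_{\min}(Q)\sum_i(x_i^2-x_i)$, which vanishes at binary points. This is the *minimum eigenvalue method*. QCR [5] chooses the perturbation by SDP instead. Extensions to integer variables and to quadratic constraints, which use additional product variables, appear in [3, 4].

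The proof of Galli and Letchford [9] starts from the equality of the SDP and Lagrangian bounds. It next uses convexity and the optimality of the multipliers to move the linear constraints out of the Lagrangian. Finally, it asserts that the remaining constraints cannot raise the bound, since they are convex and implied by constraints already dualised. (A revision of [9] was published as [10]. Our numbering and our comments on proofs refer to [9] only.)

Elloumi *et al.* [7, Theorem 1] prove a related result for quadratised polynomial programs. They pass through a chain of equivalent max-min problems, invoking convex programming duality once and SDP duality once.

The most direct treatment that we know is that of Hu & Xu [12, Section 2], for binary problems with linear equations. They read convexity and the lower bound off the dual slack matrix, and our Step 1 is that argument. They obtain the absence of a gap from SDP duality, after checking strict dual feasibility. Convexified quadratic constraints do not arise in their setting.

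## 3 The Case of Quadratic Equations

Consider an instance in $n\ge1$ variables,

$$
\begin{aligned}
\min\quad & q_0(x) && (1)\\
\text{s.t.}\quad & Ax=b,\quad Dx\le f && (2)\\
& q_j(x)=0 \quad (j=1,\dots,m) && (3)\\
& x_i^2-x_i=0 \quad (i=1,\dots,n), && (4)
\end{aligned}
$$

where $q_0,\dots,q_m$ are arbitrary real polynomials of degree at most two.

### 3.1 The semidefinite relaxation and its dual

We identify the function $q(x)=x^TQx+c\cdot x+\gamma$ with the symmetric matrix

$$\begin{pmatrix}\gamma & c^T/2\\ c/2 & Q\end{pmatrix},$$

whose rows and columns are indexed by $0,\dots,n$. Thus $q\bullet Y$ is the trace inner product of this matrix with $Y$, and $q\succeq0$ says that the matrix is positive semidefinite (psd). If $q\succeq 0$, then the function $q$ is convex and non-negative.

The multipliers are collected in a linear space $E$ and a convex cone $G$:

$$
\begin{aligned}
E&=\Big\{\textstyle\sum_{j=1}^m\nu_jq_j+\sum_{i=1}^n\phi_i(x_i^2-x_i):\ \nu,\phi\text{ free}\Big\},\\
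G&=\big\{\lambda^T(Ax-b)+\mu^T(Dx-f):\ \lambda\text{ free},\ \mu\ge0\big\}.
\end{aligned}
$$

The primal and dual SDPs of [9] then read

$$p=\inf\big\{q_0\bullet Y:\ Y\succeq0,\ Y_{00}=1,\ e\bullet Y=0\ (e\in E),\ g\bullet Y\le0\ (g\in G)\big\},\tag{5}$$

$$d=\sup\big\{t:\ q_0+e+g-t\succeq0,\ e\in E,\ g\in G\big\}.\tag{6}$$

Indeed, for $Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}$, the conditions involving $G$ say that $x$ satisfies (2). Those involving $E$ are (3) and (4) with $X$ in place of $xx^T$.

### 3.2 A remark on the Slater condition

The reformulation takes an optimal solution of (6) as its input. In [9], one is supplied by the standard fact below. We include a proof for completeness, but nothing else depends on it.

**Proposition 1** *If (5) has a positive definite feasible solution $Y^\circ$, as it does under the Slater condition, then (6) has an optimal solution.*

**Proof.** The matrix $n+\sum_i(x_i^2-x_i)$, also used in [12], has the positive definite quadratic form $\sum_i(x_0^2-x_0x_i+x_i^2)$. Adding a large multiple of it to $q_0$ gives a feasible solution of (6), of value $t_0$ say. Consider the pairs $(S,t)$ with $S\succeq0$, $S-q_0+t\in E+G$ and $t\ge t_0$. They form a non-empty set, which is closed because the cone $E+G$ is finitely generated. It is bounded because

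$$0\le\lambda_{\min}(Y^\circ)\operatorname{tr}S\le S\bullet Y^\circ\le q_0\bullet Y^\circ-t\le q_0\bullet Y^\circ-t_0.$$

So $t$ attains a maximum on it. □

### 3.3 Reformulation

The construction in [9] has four operations:

- take an optimal solution $(e^*,g^*,d)$ of (6);
- change the objective to $q_0+e^*$;
- write each equation (3) as the pair $q_j\le0$, $-q_j\le0$;
- apply the minimum eigenvalue method to each of these inequalities.

The feasible binary points and their costs are unchanged. The continuous relaxation replaces (4) by $0\le x_i\le1$, that is, by $x_i^2-x_i\le0$. Now both $x_i^2-x_i$ and the convexified versions of $\pm q_j$ are *convex members of $E$*. The relaxation therefore has the form

$$\rho=\inf\big\{(q_0+e^*)(x):\ Ax=b,\ Dx\le f,\ w(x)\le0\ (w\in W)\big\},\tag{7}$$

where $W$ is a set of convex members of $E$. We need nothing more about $W$.

**Theorem 1 (Galli and Letchford)** *Suppose that (5) satisfies the Slater condition or, more generally, that (6) has an optimal solution. Reformulate (1)–(4) as above, using any such solution. Then the objective and constraints of (7) are convex, and $\rho=p=d$.*

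**Proof.** *Step 1: convexity, and $d\le\rho$.* The function $q_0+e^*+g^*-d$ is psd, hence convex and non-negative. Since $g^*$ is affine, $q_0+e^*$ is convex. Since $g^*\le0$ wherever (2) holds, $q_0+e^*\ge d$ there.

*Step 2: $\rho\le p$.* Let $Y=\begin{pmatrix}1&\bar x^T\\ \bar x&X\end{pmatrix}$ be feasible for (5). The matrix $X-\bar x\bar x^T=(-\bar x\ \ I)\,Y\,(-\bar x\ \ I)^T$ is psd. So every convex quadratic $q$, with quadratic part $Q\succeq0$, satisfies

$$q(\bar x)\;=\;q\bullet Y-Q\bullet(X-\bar x\bar x^T)\;\le\;q\bullet Y.\tag{8}$$

Taking $q=w\in W$ gives $w(\bar x)\le0$. As $\bar x$ also satisfies (2), it is feasible for (7). Taking $q=q_0+e^*$ shows that its cost is at most $q_0\bullet Y$.

*Step 3: $p\le d$.* No matrix $q_0+e+g-d$ with $e\in E$ and $g\in G$ is positive definite, since otherwise $d$ could be increased in (6). These matrices form a convex set, so a hyperplane separates them from the positive definite matrices.¹ That is, some symmetric $Y\neq0$ satisfies

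$$(q_0+e+g-d)\bullet Y\;\le\;P\bullet Y\qquad(e\in E,\ g\in G,\ P\succeq0),$$

where singular $P$ are included by continuity. Scaling up $P$, $\pm e$ and $g$, one at a time, gives $Y\succeq0$, $e\bullet Y=0$ and $g\bullet Y\le0$. Setting all three to zero gives $q_0\bullet Y\le d\,Y_{00}$.

The choice $e=x_i^2-x_i$ shows that $Y_{ii}=Y_{0i}$. If $Y_{00}$ were zero, row $0$ of the psd matrix $Y$ would vanish, hence so would its diagonal, and hence $Y$ itself. We may therefore scale $Y$ so that $Y_{00}=1$. It is then feasible for (5), with cost at most $d$. □

¹ We use the following form of the separation theorem [15, Theorem 11.3]. If $C$ and $C'$ are disjoint non-empty convex sets in a finite-dimensional Euclidean space, then some $y\ne0$ satisfies $\langle c,y\rangle\le\langle c',y\rangle$ for all $c\in C$ and $c'\in C'$.

### 3.4 Some remarks on the proof

Step 3 proves that the SDP has no duality gap, a fact that the arguments of Subsection 2.2 obtain from duality theorems. If this fact is granted, as it is there, the whole proof consists of Steps 1 and 2. Compared with [9], we dispense with the Lagrangian dual, its identification with the dual SDP, and the intermediate problem in which the linear constraints are restored. Even weak duality is not assumed, since it follows from the first two steps.

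Inequality (8) also makes precise the last assertion of the proof in [9]. There, "implied" must be understood in terms of linear combinations of the constraints, as the following example shows.

**Example 1:** Consider $\min\{-x_1:\ 2x_1\le1,\ x_1\in\{0,1\}\}$. The point $x_1=X_{11}=1/4$ is strictly feasible for the SDP. An optimal dual solution is $e^*=0$, $g^*=x_1-1/2$, $d=-1/2$. The inequality $x_1\le0$ is convex and is a logical consequence of the constraints. Nevertheless, adding it to (7) raises the bound from $-1/2$ to $0$. □

## 4 The Case of Quadratic Inequalities

Now add to (1)–(4) the quadratic inequalities $q_j(x)\le0$ for $j\in J=\{m+1,\dots,m+r\}$. In (5) and (6), the cone $G$ is replaced by

$$G'=G+\Big\{\textstyle\sum_{j\in J}\pi_jq_j:\ \pi\ge0\Big\}.$$

An optimal dual solution now consists of $e^*\in E$, $g^*\in G$ and $\pi^*\ge0$ with

$$q_0+e^*+g^*+\textstyle\sum_{j\in J}\pi_j^*q_j-d\succeq0.\tag{9}$$

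Propositions 4 and 5 of [9] give two reformulations. Both introduce continuous slacks $s_k\ge0$ and equations $u_k(x)+s_k=0$, and both use an objective of the form

$$F=q_0+e^*+\textstyle\sum_k\theta_k(u_k+s_k).$$

They differ in the choice of $u_k$ and $\theta_k$:

- The first takes $u_j=q_j$ and $\theta_j=\pi_j^*$ for $j\in J$. The new equations replace the inequalities.
- The second has a single slack, with $u_1=\sum_{j\in J}\pi_j^*q_j$ and $\theta_1=1$. The inequalities are kept.

In either case, the new equations and the equations (3) are split in two. Every quadratic inequality is then convexified by the minimum eigenvalue method in the variables $x$.

**Proposition 2 (Galli and Letchford)** *Suppose that the enlarged primal SDP satisfies the Slater condition or, more generally, that its dual has an optimal solution. Then both reformulations are convex, and the continuous bound $\rho$ of each satisfies $\rho=p=d$.*

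**Proof.** Proposition 1 and Step 3 hold word for word with $G'$ in place of $G$. So an optimal dual solution exists, and $p\le d$.

In both reformulations, $F=q_0+e^*+\sum_{j\in J}\pi_j^*q_j+\theta\cdot s$ with $\theta\ge0$. By (9), $F$ is convex, and $F\ge d$ wherever (2) and $s\ge0$ hold. Thus $d\le\rho$.

Finally, let $Y$ be primal feasible, take $\bar x$ as in Step 2, and fix $s_k=-u_k\bullet Y\ge0$. Then $(u_k+s_k)\bullet Y=0$. Regarding everything as a function of $x$, we get $F\bullet Y=q_0\bullet Y$, and $w\bullet Y\le0$ for each convex quadratic constraint $w\le 0$ of the relaxation. By (8), $(\bar x,s)$ is feasible and costs at most $q_0\bullet Y$. Thus $\rho\le p$. □

The proofs in [9] argue that the slacks vanish at an optimum. We do not need this, and for the first reformulation it can fail. For instance, the constraint $x_1^2\le2$ leads to the convexified inequality $2-x_1-s\le0$, which forces $s\ge1$.

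## 5 Conclusion

For 0-1 QCQP instances whose dual SDP optimum is attained, the Galli–Letchford bound lies between the dual and primal SDP values for elementary reasons, and one separating hyperplane shows that those values coincide. This proves Theorem 1 and Propositions 4 and 5 of [9] in full. We have not revisited the further results of [9] on general-integer and continuous variables.
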